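# Near-Feasible Stability in Many-to-One Matching when Responsive Hospitals Hire Couples as Packages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study markets in which a hospital may employ a weak doctor in order to attract a strong partner. Khare, Roy and Storcken showed that such package hiring can rule out stable matchings when hospitals treat a couple as a unit in hiring but not in dismissal. First, we observe that under their notion no bounded change in capacities repairs the failure. Next, we let both sides foresee, from the hospitals' hiring standards, what happens to one partner when the other leaves. If hospitals satisfy their responsiveness axiom, then for arbitrary preferences of couples a stable matching exists after changing each capacity by at most one and raising the total by at most one. This matching withstands coalitions of any size whose new agreements form no cycle. The result fails with unchanged capacities, with the usual weaker form of responsiveness, or with cycles allowed. Finally, under the same axiom, for inseparable groups of at most $k$ doctors, changes of at most $k(2k-1)$ give a matching that no hospital can block with any set of groups.

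## 1 Introduction

### 1.1 Background of the problem

Stable matchings between hospitals and single doctors always exist [8], but couples can destroy them [19]. Existence can be recovered by restricting couples' preferences, as in Klaus and Klijn [13], or with high probability in large markets with few couples, as in Kojima, Pathak and Roth [14].

A third remedy is to adjust capacities. Nguyen and Vohra [17] showed that changing each capacity by at most two suffices for arbitrary couples. Csáji, Manlove, McBride and Trimble [5] obtained the bound one for restricted couples. Recently, Wu, Xu and Biró [22] obtained it for all couples, with at most one additional position in total.

In these results a hospital acts as a priority list: a doctor enters a full hospital only by outranking an incumbent.

### 1.2 Motivation of the problem

An employer facing a dual-career couple need not act in this way. If it ranks $f$ above $d$ and $d'$, and these above $f$'s partner $m$, it may prefer $\{f,m\}$ to $\{d,d'\}$. Khare, Roy and Storcken [12] allowed hospitals to block on such comparisons and found that stability can fail even with responsive couples. Their conditions for existence, extreme-altruism and aversion to couple diversity, work by making one side uninterested in the package. This leaves open what can be guaranteed when both sides want it.

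They also point out an asymmetry in their blocking notion. A hospital hires $m$ to obtain $f$, yet it expects to keep $f$ after dismissing $m$. They remark that a correction would require foresight about where the couple would go, and they do not pursue one. We ask whether correcting the asymmetry leads to a general existence theorem.

### 1.3 Contribution of the paper

We describe each hospital by a *hiring standard*, the set of doctors and couples it is prepared to hire. Standards play the role of cutoffs [2]. A hospital that dismisses one partner expects the couple to take the best alternative that the standards allow. A couple that withdraws one partner expects the other to be kept only if he or she meets the standard alone. This is a one-step form of foresight, different from the farsighted stable sets of Atay et al. [1].

Our main result, Theorem 1, assumes that hospitals are responsive in the sense of [12] and puts no restriction on couples. It gives a matching that is stable under these expectations, after each capacity is changed by at most one and the total is raised by at most one. The constants are those of [22], but hospitals now act on their full preferences over sets. Blocking coalitions may also have any size, provided their new agreements form no cycle. This follows the tree stability of Ostrovsky [18], for which Jagadeesan and Vocke [10] proved existence with a continuum of agents.

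Four examples mark the limits of the theorem. Unchanged capacities do not suffice. No bounded change suffices if the asymmetry is kept, if hospitals are only responsive in the sense of Roth [20], or if cycles may block.

The proof labels a grid of cutoffs by the capacity bounds they violate, a device used in [22]. Two obstacles are new. Responsive preferences need not be additive, so a couple has no score to compare with a cutoff. Also, under foresight the couple's assignment does not maximize any fixed ranking over the available options.

Theorem 2 treats inseparable groups of at most $k$ doctors under the same axiom, with changes of at most $k(2k-1)$. Related near-feasibility results for applicants of different sizes use priority lists [6] or additive utilities [11]. Hu and Plaxton [9] prove nonexistence and hardness for related coalitional notions at fixed capacities.

### 1.4 Organization of the paper

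Section 2 sets out the model and an assignment rule. Section 3 contains the examples. Sections 4 and 5 prove the two theorems, and Section 6 concludes.

## 2 The framework

Let $H$ be a set of $n\ge1$ hospitals, and let $\lambda\notin H$ stand for unemployment. A *place* is an element of $H\cup\{\lambda\}$. The finite set $D$ of doctors is partitioned into *applicants*, each a single doctor or a couple $\{f,m\}$. A *team* is a nonempty subset of an applicant, so it is one doctor or a couple. Hospital $h$ can employ only the doctors in its acceptable set $D_h$.

### 2.1 Matching

A *placement* $\pi$ of an applicant sends each member to a place, and $\pi^h$ denotes the set of members sent to $h$. We write a couple's placement as a pair, with the place of $f$ first. It is *joint* if it equals $(h,h)$ for some $h\in H$, and *separate* otherwise.

A *matching* $\mu$ at capacities $\kappa=(\kappa_h)_{h\in H}$ gives each applicant $a$ a placement $\mu_a$ such that each staff $\mu(h)=\bigcup_a\mu_a^h$ lies in $D_h$ and has at most $\kappa_h$ members.

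### 2.2 Preferences

Each applicant $a$ has an arbitrary linear order $P_a$ over its placements. Each hospital $h$ has a linear order $P_h$ over the subsets of $D_h$. We write $R_a$ and $R_h$ for the weak versions.

**Definition 1.** $P_h$ is *responsive* if

1. $W\,P_h\,\emptyset$ for every nonempty $W\subseteq D_h$, and
2. for all $W,W'\subseteq D_h$ and $d\in D_h\setminus(W\cup W')$, we have $W\,P_h\,W'$ if and only if $(W\cup\{d\})\,P_h\,(W'\cup\{d\})$.

This is the axiom of [12], stated without a size limit because capacities will vary. Such orders need not be additive [15]. The axiom is stronger than *Roth-responsiveness* [20], which asks only that adding an acceptable doctor, or replacing a doctor by a better one, be an improvement. Hospitals are responsive everywhere except in Example 3.

### 2.3 Hiring standards

Let $O_h$ be a set of teams contained in $D_h$. We call these teams *open* at $h$, and the other teams contained in $D_h$ *closed* at $h$.

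**Definition 2.** $O_h$ is a *standard* if $A\,P_h\,B$ whenever $A$ is a union of open teams, $B$ is a union of closed teams, and $|A|=|B|\in\{1,2\}$.

A couple can be open although one of its members is closed. This is how package hiring appears in a standard. Our first lemma extends the defining comparisons to sets of any size.

**Lemma 1.** *Let $O_h$ be a standard.*

*(i) An open couple has an open member, and a closed couple has a closed member.*

*(ii) Let $A$ be a disjoint union of open teams and $B$ a disjoint union of closed teams, with $A\cap B=\emptyset$ and $|B|\le|A|$. Then $A\,R_h\,B$.*

*Proof.* If (i) failed, the couple would be preferred to itself.

We prove (ii) by induction on $|B|$. The case $B=\emptyset$ follows from Definition 1. Otherwise, choose unions of teams $A_1\subseteq A$ and $B_1\subseteq B$ as follows. If $|B|\ge2$, take from each side a couple or two one-doctor teams. If $|B|=1$, take $B_1=B$ and any team $A_1$ of $A$.

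In both cases $A_1\,P_h\,B_1$. For $|A_1|=|B_1|$ this is Definition 2. Otherwise the couple $A_1$ is preferred to its open member, who is preferred to $B_1$. Since $|B\setminus B_1|\le|A\setminus A_1|$, responsiveness and induction give
$$A\;P_h\;\big(B_1\cup(A\setminus A_1)\big)\;R_h\;B.\qquad\square$$

The next lemma shows that a hospital can relax its standard one team at a time.

**Lemma 2.** *The teams contained in $D_h$ can be listed so that every initial segment is a standard.*

*Proof.* List the acceptable doctors $d_1,d_2,\dots$ from best to worst, and let $E_i=\{d_i,d_{i+1}\}$. By responsiveness, $E_i$ is the worst pair among $d_1,\dots,d_{i+1}$ and the best pair among $d_i,d_{i+1},\dots$. In particular $E_i\,P_h\,E_{i+1}$.

For an acceptable couple $c$, let $i(c)$ be the least $i$ with $c\,R_h\,E_i$. Insert $c$ between $d_{i(c)}$ and $d_{i(c)+1}$, ordering couples in the same gap by $P_h$. Doctors then appear in order of preference, and so do couples. This settles the comparisons between doctors, between pairs of doctors, and between couples.

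It remains to compare a couple $c$ with two doctors. Put $i=i(c)$. If $c$ is open, two closed doctors lie among $d_{i+1},d_{i+2},\dots$. Their pair is at most as good as $E_{i+1}$, which is worse than $c$. If $c$ is closed, two open doctors lie among $d_1,\dots,d_i$. Their pair is at least as good as $E_{i-1}$, which is better than $c$ by the minimality of $i$. $\square$

Given a profile $O=(O_h)$ of standards, a placement $\pi$ is *open* if $\pi^h$ is empty or open at $h$ for every $h\in H$. Full unemployment is always open.

**Definition 3.** $O$ *supports* a matching $\mu$ at $\kappa$ if

1. every $\mu_a$ is open,
2. no team is closed at a hospital with a vacancy, and
3. if $a$ prefers an open placement to $\mu_a$, then it is a joint placement $(h,h)$ such that one member of $a$ already works at $h$ and the other is closed at $h$.

Thus an applicant cannot point to a better open option that it does not take, with one exception: a hospital that already has the strong partner has no reason to add the weak one.

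### 2.4 Stability

**Definition 4.** A *deviation* from a matching $\mu$ at $\kappa$ consists of a set $G$ of applicants and a set $K$ of hospitals, not both empty. Each $a\in G$ has a placement $\pi_a$ with $\pi_a\,P_a\,\mu_a$. Each $h\in K$ has a staff $W_h\subseteq D_h$ with $|W_h|\le\kappa_h$ and $W_h\,P_h\,\mu(h)$. We require that

1. $\pi_a^h\subseteq\mu_a^h$ for $a\in G$ and $h\in H\setminus K$,
2. $W_h\cap a=\pi_a^h$ for $a\in G$ and $h\in K$, and
3. $W_h\cap a\subseteq\mu_a^h$ for $a\notin G$ and $h\in K$.

We *link* $a\in G$ to $h\in K$ if $\pi_a^h$ is nonempty and differs from $\mu_a^h$. The deviation is *acyclic* if the links contain no cycle.

Acyclic deviations include a withdrawal from the market, a couple moving to two hospitals, and a hospital replacing any part of its staff with any number of singles and couples who come only to it.

A deviation can split a couple $c$ with $\mu_c=(h,h)$ without mutual consent in two ways. Given $O$, we say when each is credible.

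- A *split by dismissal* has $h\in K$, $c\notin G$ and $|W_h\cap c|=1$. It is *credible* if the couple's best open placement, among those not sending the dismissed member to $h$, sends the other member to $h$.
- A *split by resignation* has $c\in G$, $h\notin K$ and $|\pi_c^h|=1$. It is *credible* if the member left at $h$ is open at $h$.

**Definition 5.** A matching is *package stable* if it has no acyclic deviation without splits. It is *foresight stable* if it is supported by a profile $O$ under which there is no acyclic deviation whose splits are all credible.

Package stability treats joint hires as binding contracts and does not refer to standards. Foresight stability implies package stability and does not assume that joint hires are binding. In [12], every split is treated as credible.

### 2.5 Assignment rule

Given $O$, we define a placement $\mu_a^O$ for each applicant.

*Rule.* Give $a$ its best open placement, with the following exception. Suppose that this placement is $(h,h)$, that one member is closed at $h$, and that the second best open placement sends the other member to $h$. Then give $a$ the second best.

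So a closed partner is hired only when the hospital would otherwise lose the open one. The next lemma shows that the rule yields stability at any capacities that fit it.

**Lemma 3.** *Let $\mu=\mu^O$. Suppose that $|\mu(h)|\le\kappa'_h$ for all $h$, with equality whenever some team is closed at $h$. Then $\mu$ is foresight stable at $\kappa'$.*

*Proof.* The rule and the hypothesis show that $O$ supports $\mu$.

We first note that a credible split by dismissal removes an open doctor. Indeed, let $\mu_c=(h,h)$ with $m$ closed at $h$. Then $(h,h)$ is the best open placement and the only open one that sends $m$ to $h$. Since the exception did not apply, the second best does not send $f$ to $h$. So dismissing $m$ is not credible.

Take a deviation whose splits are all credible. For $h\in K$ and an applicant $a$, put $T_0=\mu_a^h$ and $T_1=W_h\cap a$. Call $(a,h)$ *adverse* if $T_0\setminus T_1$ is empty or open and $T_1\setminus T_0$ is empty or closed.

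*Every $a\in G$ has an adverse link.* If $\pi_a$ is open, Definition 3(3) gives a hospital $h$ that keeps one member and adds a closed one. Then $h\in K$, and $(a,h)$ is an adverse link.

Otherwise some nonempty $\pi_a^h$ is not open, and so differs from $\mu_a^h$. If $h\notin K$, this would be a split by resignation that is not credible. Hence $h\in K$, the pair is linked, and $T_1$ is closed. There are three cases.

- If $T_0\cap T_1=\emptyset$, the link is adverse because $T_0$ is empty or open.
- If $T_1\subsetneq T_0$, the other member of the open couple $T_0$ is open by Lemma 1(i).
- If $\emptyset\ne T_0\subsetneq T_1$, the other member of the closed couple $T_1$ is closed by Lemma 1(i).

In each case the link is adverse.

*Every $h\in K$ has a link that is not adverse.* A pair $(a,h)$ that is not a link is always adverse, since it has $T_1=\emptyset$, or $T_1=T_0$, or is a credible split by dismissal. Suppose that all links at $h$ are adverse too. Then $A=\mu(h)\setminus W_h$ is a disjoint union of open teams, and $B=W_h\setminus\mu(h)$ is a disjoint union of closed teams. If $B\neq\emptyset$, then $h$ is full, so $|B|\le|A|$ in any case. Lemma 1(ii) and responsiveness give $\mu(h)\,R_h\,W_h$, a contradiction.

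There are therefore at least $|G|$ adverse links and at least $|K|$ other links. A nonempty graph with at least as many edges as vertices has a cycle. $\square$

**Remark 1.** Suppose that a couple ranks $(h,h)$, $(g,\lambda)$, $(h,\lambda)$ first, in this order, and that the couple is open at $h$ but $m$ is closed there. The rule gives $(h,h)$ if $f$ is open at $g$, and $(h,\lambda)$ otherwise. Both placements are open in both cases, so the rule does not maximize any fixed ranking.

## 3 Stability is not guaranteed without foresight, capacity changes, responsiveness and acyclicity

In the examples, a hospital ranks staffs by the sum of the stated values unless we say otherwise. Ties are broken by a small perturbation of the values. A hospital's *local singles* have value $10$ and prefer only that hospital to unemployment. Their number $N$ is arbitrary, so Examples 1, 3 and 4 defeat any fixed bound on capacity changes.

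**Example 1 (no foresight).** We enlarge Example 2 of [12]. Hospital $h$ has $N$ local singles and values $f$ at $30$ and $m$ at $1$. The couple has the responsive preference
$$(\lambda,h)\;P_c\;(h,h)\;P_c\;(\lambda,\lambda)\;P_c\;(h,\lambda).$$
Take any capacity from $2$ to $N$, and allow all splits. If $f$ works, she resigns. If only $m$ works, an unemployed single replaces him. If neither works, the hospital gains by hiring both in place of at most two singles. So no matching is stable in the sense of [12].

**Example 2 (unchanged capacities).** Let $\kappa_h=2$ and $\kappa_g=1$. Hospital $h$ values $f,s_1,s_2,s_3,m$ at $20,16,12,6,3$. Hospital $g$ accepts only $s_1$ and $s_2$, and prefers $s_1$. Doctor $s_1$ ranks $h,g,\lambda$, doctor $s_2$ ranks $g,h,\lambda$, and $s_3$ ranks $h$ first. The couple ranks its feasible placements as in Example 1. We consider each of them.

- At $(h,\lambda)$, the couple withdraws.
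- At $(\lambda,h)$, one of $s_1,s_3$ is not at $h$ and replaces $m$.
- At $(h,h)$, doctor $s_1$ must be at $g$, or he deviates with $g$. Then $s_2$ is unemployed, and $h$ replaces the couple by $\{s_1,s_2\}$.
- At $(\lambda,\lambda)$, doctor $s_1$ must be at $h$, and then $s_2$ must be at $g$. The staff of $h$ is worth at most $22$, and the couple replaces it.

So no matching is package stable.

**Example 3 (Roth-responsive hospitals).** Take hospitals $h_i$ and couples $c_i=\{f_i,m_i\}$, with indices modulo $3$. Couple $c_i$ ranks $(h_i,h_i)$, $(h_{i-1},h_{i-1})$, $(\lambda,\lambda)$ first, in this order. Hospital $h_i$ accepts $N$ local singles and the members of $c_i$ and $c_{i+1}$. It values each $f$ at $18$ and each $m$ at $1$, and adds a bonus of $4$ if it employs all four.

This preference is Roth-responsive. An improving replacement loses the bonus only when a single replaces an $m$, and that replacement gains $9$.

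Take any capacities from $4$ to $N$, and suppose that a matching is package stable. Each couple has one of its first three placements. A hospital with exactly one couple would replace it by two unemployed singles. So either no couple works, or one hospital, say $h_{i-1}$, employs two couples and the third is unemployed. In either case $c_i$ and $c_{i+1}$ deviate with $h_i$, to which they are worth $42$, more than four singles. This is a contradiction.

**Example 4 (cycles).** Hospitals $h$ and $g$ each have $N$ local singles. The only placement that $c_1$ prefers to unemployment is $(h,g)$, and for $c_2$ it is $(g,h)$. Both hospitals value each $f$ at $30$ and each $m$ at $1$.

Take any capacities from $2$ to $N$. If a couple has its desired placement, an unemployed single replaces its $m$. A couple employed in any other way withdraws. If both couples are unemployed, they deviate together with both hospitals along a cycle of length four. So every matching has a deviation without splits.

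## 4 Capacity changes for stability with couples

In view of Lemma 3, we look for standards whose outcome nearly fills the given capacities. Fix $\kappa$ with $\kappa_h\ge1$ for all $h$. We need a topological lemma and a bound on how far the rule can move a couple.

Let $Q=\prod_{h\in H}[l_h,u_h]$, with integers $l_h<u_h$. A *cell* is a face, of any dimension, of a unit lattice cube in $Q$. A *label* is a pair $(r,\varepsilon)$ consisting of a place and a sign. When lattice points carry labels, the labels of a cell are those of its vertices.

The following is a cubical Sperner-type lemma in the spirit of Fan [7]. We prove it by the standard method of carriers.

**Lemma 4.** *Suppose that every lattice point of $Q$ carries at least one label, that points with $x_h=l_h$ carry $(h,-)$, and that points with $x_h=u_h$ carry $(h,+)$. Then some cell $\sigma$ satisfies one of the following.*

*(a) For some sign $\varepsilon$, all $n+1$ labels $(r,\varepsilon)$ are labels of $\sigma$.*

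*(b) The set of labels of $\sigma$ is $U\times\{+,-\}$, where $|U|=\dim\sigma\ge1$.*

*Proof.* Suppose not. Let $V=\{y\in\mathbb R^{H\cup\{\lambda\}}:\sum_r y_r=0\}$, identified with $\mathbb R^H$ by dropping $y_\lambda$. Put
$$Y(\sigma)=\{y\in V:\ \varepsilon y_r>0\text{ for some label }(r,\varepsilon)\text{ of }\sigma\}.$$
This set is nonempty, avoids $0$, and contains $Y(\tau)$ for every face $\tau$ of $\sigma$. We claim that $\tilde H_{q-1}(Y(\sigma);\mathbb Z_2)=0$ whenever $q=\dim\sigma\ge1$.

Suppose that $\sigma$ has a label $(r,\varepsilon)$ but not its opposite. Since (a) fails, some $(r',\varepsilon)$ is not a label of $\sigma$. Let $y^*=\varepsilon(e_r-e_{r'})$, where $e_r$ is a unit vector. Then $y^*\in Y(\sigma)$, and $y^*$ satisfies the inequality of every label of $\sigma$ weakly. Hence $Y(\sigma)$ is star-shaped about $y^*$.

Otherwise the labels form a set $U\times\{+,-\}$, with $|U|\le n$ because (a) fails. Then $Y(\sigma)$ is the complement of a subspace of codimension $|U|$, so it is homotopy equivalent to a sphere of dimension $|U|-1$. Since (b) fails, $|U|\ne q$. The claim follows.

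We now build a chain map $\phi$ modulo $2$ that sends each cell $\sigma$ to a singular chain in $Y(\sigma)$. Translate $Q$ so that its center is $0$. By the boundary condition, each cell $\sigma\subseteq\partial Q$ then lies in $Y(\sigma)$, and we send it to its barycentric subdivision. Send each remaining vertex $\sigma$ to a point of $Y(\sigma)$. Treat the remaining cells in order of dimension: $\phi(\partial\sigma)$ is a reduced cycle in $Y(\sigma)$, so by the claim it bounds a chain $\phi(\sigma)$ there.

Summing over the $n$-cells shows that the fundamental cycle of $\partial Q$ bounds in $V\setminus\{0\}$, which is impossible. $\square$

We apply this lemma to the following grid. List the $n_h$ acceptable teams of $h$ as in Lemma 2, and let $Q=\prod_h[-1,\,n_h+\kappa_h+2]$. At a lattice point $x$, let $O_h(x)$ consist of the teams whose position in the list is at most $x_h$. Write $\mu^x=\mu^{O(x)}$, and put
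$$v_h(x)=x_h-|O_h(x)|,\qquad z_h(x)=|\mu^x(h)|+v_h(x)-\kappa_h,\qquad z_\lambda(x)=-\sum_{h\in H}z_h(x).$$
For $x_h\ge0$, the number $v_h$ counts vacancies, and it is positive only if no team is closed at $h$.

An *offer* is a pair consisting of a team and a hospital. It is *variable* on a cell if the team is open at that hospital at some but not all vertices. Each free coordinate of a cell either makes exactly one offer variable or changes one $v_h$ by one.

A *seat* is a pair consisting of a doctor and a place, so a couple's placement uses two seats. The next lemma controls the rule in spite of Remark 1.

**Lemma 5.** *Suppose that $j$ offers to teams of a couple $c$ are variable on a cell $\sigma$. Then the placements $\mu_c^x$, over all vertices $x$ of $\sigma$, use at most $2j+2$ distinct seats.*

*Proof.* Call these placements *outcomes*. A placement $\pi$ *needs* the offers $(\pi^h,h)$ with $\pi^h\neq\emptyset$. It is *safe* if it is open at every vertex of $\sigma$.

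Let $\alpha$ be the best safe separate placement, and let $\beta$ be the best safe joint placement if there is one. For a variable offer $t$, let $\pi_t$ be the best placement that needs $t$ and otherwise needs only offers open throughout $\sigma$. It exists, because a partner can be sent to $\lambda$, and it is open whenever $t$ is.

The rule always returns the best open joint placement or the best open separate one. So a safe outcome is $\alpha$ or $\beta$, and an outcome needing exactly one variable offer $t$ is $\pi_t$. Any other outcome needs two variable offers, one for each member.

If $\pi_t$ is an outcome, charge its two seats to $t$. Otherwise, charge the seat $(d,h)$ to $t$ if $t=(\{d\},h)$, and charge nothing if $t$ is an offer to the couple. Every seat of an outcome other than $\alpha$ and $\beta$ has now been charged. This proves the bound unless both $\alpha$ and $\beta$ are outcomes.

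Suppose that both are, and let $\beta=(h,h)$. A joint outcome is the best open placement at its vertex, so $\beta\,P_c\,\alpha$. Hence, at a vertex with outcome $\alpha$, the exception applies with $\beta$ best and $\alpha$ second best. Name the members so that $\alpha$ sends $f$ to $h$ and $m$ is closed at $h$ at that vertex. Then $\alpha$ and $\beta$ together use three seats. It is enough to find a variable offer charged with at most one further seat.

Take a vertex $x$ with outcome $\beta$. If $m$ is open at $h$ at $x$, then $(\{m\},h)$ is variable. Its seat $(m,h)$ belongs to $\beta$, so we are done.

Otherwise, the second best open placement $\rho$ at $x$ does not send $f$ to $h$. Thus $\beta\,P_c\,\rho\,P_c\,\alpha$. The placement $\rho$ is not safe, because $\alpha$ is second best at another vertex. We choose $t$ as follows.

- If $\rho$ needs a variable offer whose team contains $f$, let $t$ be that offer. Then $\pi_t$ sends $f$ where $\rho$ does.
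- If not, let $t$ be the only variable offer that $\rho$ needs. Then $\pi_t$ is separate, open at $x$ and at least as good as $\rho$, so $\pi_t=\rho$.

In both cases $\pi_t$ is open at $x$ and does not send $f$ to $h$. In particular, it is worse than $\beta$.

An outcome worse than the safe placement $\beta$ can arise only from the exception applied to $\beta$. Such an outcome sends the open member to $h$. That member is $f$, since $f$ precedes $m$ in the list of $h$. Hence $\pi_t$ is not an outcome, and $t$ is charged at most one seat. $\square$

We can now state the main result.

**Theorem 1.** *Let hospitals have responsive preferences and capacities $\kappa_h\ge1$, and let singles and couples have arbitrary strict preferences. Then there are capacities $\kappa'$ with*
$$|\kappa'_h-\kappa_h|\le1\quad\text{for all }h\in H,\qquad 0\le\sum_{h\in H}(\kappa'_h-\kappa_h)\le1,$$
*at which a foresight stable, and hence package stable, matching exists.*

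*Proof.* Give a lattice point $x$ the label $(r,-)$ if $z_r(x)\le-2$. Give it $(h,+)$ if $z_h(x)\ge2$, and $(\lambda,+)$ if $z_\lambda(x)\ge1$. The boundary conditions of Lemma 4 hold.

Suppose that $x$ has no label. Then $x_h\ge0$ for all $h$. The capacities $\kappa'_h=\kappa_h+z_h(x)=|\mu^x(h)|+v_h(x)$ satisfy the stated bounds, and Lemma 3 applies. So assume that every lattice point has a label. Let $\sigma$ be a cell given by Lemma 4, and let $q=\dim\sigma$. Maxima and minima below are over the vertices of $\sigma$.

*Step 1: the variation of $z$.* Up to a constant, $z$ is the sum of the vectors $v_h(e_h-e_\lambda)$ and, for each applicant, the vector counting its members at each place. Call a summand *active* if it is a varying vacancy term or belongs to an applicant with a variable offer. The other summands are constant on $\sigma$. Each free coordinate controls exactly one active summand, so their number $p$ is at most $q$.

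An active summand $\ell$ has a constant coordinate sum $S$. If $j$ coordinates control it, then
$$\sum_r\max\ell_r\le S+2j,\qquad\sum_r\min\ell_r\ge S-2.$$
For a couple, the first inequality follows from Lemma 5. A single doctor visits at most $j+1$ places. The remaining cases are immediate. Since $\sum_r z_r=0$, adding gives
$$\sum_r\max z_r\le2q,\qquad\sum_r\min z_r\ge-2p.\tag{1}$$

Case (a) would make the first sum at least $2n+1$ or the second at most $-2n-2$. Both contradict (1), so (b) holds for some $U$ with $|U|=q$.

Let $\omega_r=\max z_r-\min z_r$. Then $\omega_h\ge4$ for hospitals $h\in U$, and $\omega_\lambda\ge3$ if $\lambda\in U$. By (1),
$$4q-1\le\sum_{r\in U}\omega_r\le2q+2p\le4q.\tag{2}$$
Thus $p=q$, and each active summand is controlled by one coordinate. Indexing the vertices of $\sigma$ by $\xi\in\{-1,1\}^q$, we obtain
$$z(\xi)=\bar z+\tfrac12\sum_{i=1}^q\xi_iw_i.$$
In each vector $w_i$, the positive entries sum to at most $2$ and the negative entries sum to at least $-2$. Regard the $w_i$ as columns of a matrix $(w_{ri})$, so that $\omega_r=\sum_i|w_{ri}|$.

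*Step 2: there is $\xi$ such that every row $r\in U$ has terms $\xi_iw_{ri}$ of both signs.* We use a kernel argument of the kind found in Seymour [21] and Beck and Fiala [3].

Choose a maximal set $J$ of columns, with signs $\xi_i$, such that every row of $U$ with a nonzero entry in $J$ has terms of both signs in $J$. The empty set qualifies, so $J$ exists. Let $U'$ be the other rows of $U$ and $J'$ the other columns.

Suppose that $U'\ne\emptyset$. The absolute values in the submatrix $U'\times J'$ sum to at least $4|U'|-1$ and to at most $4|J'|$. Hence $|U'|\le|J'|$.

If $|U'|<|J'|$, the submatrix has a nonzero kernel vector. If $|U'|=|J'|$, each of its columns has absolute sum at least $3$, and therefore has entries of both signs. Rescale the positive entries of each column so that the column sums to zero. The resulting square matrix has the same sign pattern and is singular.

In either case, a matrix with the sign pattern of the submatrix has a kernel vector $u\neq0$. Add the support of $u$ to $J$, with $\xi_i=\operatorname{sign}u_i$. Every row of $U'$ meeting this support has terms of both signs, which contradicts maximality. So $U'=\emptyset$, and we choose the remaining signs arbitrarily.

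*Step 3: one of $\xi$ and $-\xi$ has no label.* At both vertices, each $z_r$ with $r\in U$ lies strictly between its minimum and its maximum. If $\omega_r$ equals its lower bound, which is $4$ for a hospital and $3$ for $\lambda$, no such value produces a label.

By (2), at most one row of $U$ exceeds its lower bound, and it does so by exactly one. For that row, only one interior value produces a label, either $\max z_r-1$ or $\min z_r+1$. It cannot occur at both vertices, because
$$z_r(\xi)+z_r(-\xi)=\max z_r+\min z_r\quad\text{and}\quad\omega_r\ge4.$$
Rows outside $U$ produce no label on $\sigma$. So one of the two vertices has no label, a contradiction. $\blacksquare$

By Example 2, the bound of one position per hospital cannot be lowered. The proof compares only sets of at most $\kappa_h+1$ doctors. Applying it to the capacities $\kappa_h-1$ therefore gives a result for hospitals that cannot expand.

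**Corollary 1.** *Let $\kappa_h\ge2$, and let each $P_h$ be responsive on sets of at most $\kappa_h$ doctors, as in [12]. For arbitrary strict preferences of singles and couples, a foresight stable matching exists at some $\kappa'$ with $\kappa_h-2\le\kappa'_h\le\kappa_h$ for all $h$.*

## 5 Capacity changes for stability with larger groups

We now let $D$ be partitioned into *inseparable groups* of at most $k$ doctors. All members of a group go to the same place, and the group has a linear order over places.

A matching is *stable* if no group prefers $\lambda$ to its place, and no hospital can form a better staff within its capacity from its own groups and groups that prefer it to their places.

The list in Lemma 2 was built for teams of two sizes. In its place we use the staffs that a hospital would choose if every group were available. Let $n_h$ now be the total size of the groups contained in $D_h$. For $0\le b\le n_h$, let $S_h(b)$ be the best union of such groups with at most $b$ doctors. By responsiveness, $S_h(n_h)$ contains all of them.

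**Lemma 6.** *$S_h(b)$ and $S_h(b+1)$ differ in at most $2k-1$ groups.*

*Proof.* Suppose that they differ, so that $|S_h(b+1)|=b+1$. Let $A=S_h(b)\setminus S_h(b+1)$ and $B=S_h(b+1)\setminus S_h(b)$. No group of $B$ can be added to $S_h(b)$ within the limit $b$. Hence $1\le|B|-|A|\le k$.

No nonempty unions of groups $A'\subseteq A$ and $B'\subseteq B$ have equal size. Indeed, exchanging them would improve $S_h(b+1)$ if $A'\,P_h\,B'$, and would improve $S_h(b)$ otherwise.

We finish with a standard partial sum argument [16]. Starting from $0$, use each group of $A\cup B$ once. Subtract the size of a group of $A$ if the running total is positive and such a group remains. Otherwise add the size of a group of $B$. This is possible because the final total is positive.

All totals, including the initial one, lie in $\{1-k,\dots,k\}$. They are distinct by the previous paragraph. So there are at most $2k-1$ steps. $\square$

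**Theorem 2.** *Let hospitals have responsive preferences, and let doctors form inseparable groups of size at most $k$. For any capacities $\kappa$, a stable matching exists at some nonnegative capacities $\kappa'$ with $|\kappa'_h-\kappa_h|\le k(2k-1)$ for all $h$.*

*Proof.* Put $L=k(2k-1)$ and $Q=\prod_h[-L-1,\,n_h+\kappa_h+L+1]$. At a lattice point $x$, let $b_h$ be the point of $[0,n_h]$ nearest to $x_h$, and let $v_h=x_h-b_h$. Each group takes its best place among $\lambda$ and the hospitals $h$ for which it lies in $S_h(b_h)$. Call the result $\mu$, and put $z_h=|\mu(h)|+v_h-\kappa_h$.

Give $x$ the label $(h,\varepsilon)$ if $\varepsilon z_h>L$, and use no labels for $\lambda$. The boundary conditions of Lemma 4 hold, and case (a) cannot occur.

On a cell of dimension $q$, a group with $j\ge1$ variable offers visits at most $j+1$ places. It therefore contributes at most $2kj$ to $\sum_h(\max z_h-\min z_h)$. By Lemma 6, each free coordinate makes at most $2k-1$ offers variable, or else changes one $v_h$ by one. So the sum is at most $2Lq$, whereas case (b) requires at least $(2L+2)q$. Hence some $x$ has no label.

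At this $x$, put $\kappa'_h=|\mu(h)|+\max(v_h,0)$. If $v_h\ge0$, then $\kappa'_h-\kappa_h=z_h$. If $v_h<0$, then $\kappa'_h=0$ and $\kappa_h<|z_h|$. The bound follows in both cases.

No group prefers $\lambda$. Suppose that $h$ gains by replacing a union $A$ of its groups with a union $B$ of groups that prefer it. Then $B\,P_h\,A$, so $B$ is nonempty. Also, $B$ is disjoint from $S_h(b_h)$, so $b_h<n_h$. Thus $h$ is full and $|B|\le|A|$. Replacing $A$ by $B$ inside $S_h(b_h)$ now contradicts the choice of $S_h(b_h)$. $\blacksquare$

## 6 Concluding remarks

Example 1 shows how the stability notions differ. With a priority list, as in [17, 22], the hospital employs only singles, although it and the couple would both gain from a joint hire. Under the notion of [12], the joint hire blocks and is then undone by a split. Under foresight it lasts: $f$ would leave if $m$ were dismissed, and $m$ would not be kept if $f$ resigned. Theorem 1 shows that this reasoning can be made consistent across any market with responsive hospitals, at a cost of one position per hospital.

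Like cutoffs, the standards are part of the solution and need not be determined by the matching. A full hospital may have an open team that ranks below all its employees. The conclusion that the matching is package stable does not depend on how standards are interpreted.

Our proofs give a finite search but no efficient algorithm. Finding near-feasible stable matchings with couples is already PPAD-hard with priority lists [4]. We also leave open whether bounded capacity changes suffice under Definition 1 for families of three or more whose members may work apart.
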